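# A Logarithmic Law for Undetected Attacks in Generic Discounted Signaling Games with Reaction-independent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a rational, randomizing attacker can act on a Markov decision process without being detected by a model-based incident handler. We consider finite two-type discounted signaling games with generic utilities. Attacks are statistically identifiable but do not change the set of possible transitions, and the defender's reactions are hidden and do not affect the dynamics. In every equilibrium, almost surely on the event of no detection, the number $N_n$ of attacks in $n$ steps satisfies $\sum_n N_n/(n\log^2 n)<\infty$, and hence $N_n=o(\log n)$. Conversely, for every discount factor there are detection-averse games in which each nondecreasing rate that passes this test is exceeded, with positive probability, in some equilibrium. Thus attacks need not stop under mixed strategies, but they are far fewer than the square-root law allows.

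## I. Introduction

A model-based incident handler compares the behavior of a control system with its model, forms a belief on the presence of an attacker, and reacts accordingly. Sasahara and Sandberg [1] proved that such a handler achieves *asymptotic security*: in a pure-strategy equilibrium, an attacker who avoids detection attacks only finitely many times (see also [2], [3]). They remark that their analysis extends to discounted utilities and to mixed strategies.

This paper asks how much of the guarantee survives these two extensions. An attack made with probability $\varepsilon$ leaks information of order $\varepsilon^2$. Statistical arguments therefore show that the attack probability tends to zero, but they leave room for almost $\sqrt n$ attacks in $n$ steps. Our question is how much of this room is used in equilibrium.

We answer it for finite two-type games with generic utilities, identifiable attacks that preserve the possible transitions, and dynamics that do not depend on the reaction. The last property holds in the motivating and numerical examples of [1]. For a positive nondecreasing $g$, some equilibrium of some such game sustains at least $g(n)$ undetected attacks for all large $n$, with positive probability, if and only if

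$$\sum_{n\ge2}\frac{g(n)}{n\log^2n}<\infty. \tag{1}$$

For example, $\log n/(\log\log n)^{2}$ can be sustained, whereas $\log n/\log\log n$ cannot.

The reason is that an attacker randomizes only when she is indifferent. For generic utilities, this requires that the next few observations can change the reaction. The belief must then be within a few steps of a decision threshold, and a bounded martingale can move very little under that constraint. For the converse, we construct equilibria in which the belief converges to a threshold through infinitely many excursions on both sides of it.

The square-root bound goes back to the variation of bounded martingales [4], and it also follows from the entropy method for reputation games [5]. For Markov decision processes, Santi, Chen, and Gündüz [6] show that the best gain under a fixed divergence budget is either bounded or of order $\sqrt n$. They impose no equilibrium condition. The closest equilibrium analysis is that of Cripps, Mailath, and Samuelson [7], which identifies limiting play without giving a rate. Our Lemma 2 is a quantitative form of their finite-horizon incentive argument. Li and Pei [8] bound discounted action frequencies of patient players, and Ekmekci et al. [9] study manipulation near a belief cutoff in continuous time. Logarithmic error terms also occur in zero-sum repeated games [10]. Our construction uses promised continuation values as in [11], and our martingale estimate is inspired by Tanaka's formula [12, Chap. VI].

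Sec. II formulates the game. Sec. III gives the upper bound and the matching construction. Sec. IV verifies the construction on the system of [1] and discusses the assumptions. Sec. V concludes.

### Notation

Logarithms are natural, $\|\cdot\|$ is the supremum norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $\mathbf 1$ denotes an indicator. We put $t_m:=2^{2^m}$ for $m\ge0$. All lemmas and theorems are proved in the Appendix.

## II. Modeling Using Discounted Signaling Games

### A. Motivating Example

Consider the water tank of [1], whose controller may have been hijacked. Suppose that the handler can continue operation, restrict the controller's network access, or isolate it from the network. It escalates as its belief passes two thresholds.

Isolation makes attacks unprofitable, so the attacker never exposes herself completely. Near the lower threshold, however, one observation of the water level can decide whether access is restricted. This can keep her indifferent even when her attack probability is tiny.

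### B. System Description

The sets $\mathcal X,\mathcal A,\mathcal R$ of states, actions, and reactions are finite, and the initial state is known. At step $k\ge0$, a *sender* chooses $A_k$ and a *receiver* simultaneously chooses $R_k$. The next state has law $p(\cdot|X_k,A_k)$. Each state $x$ has a *nominal action* $b(x)$, and every other action is an *attack*. Let

$$N_n:=\#\{k<n:A_k\ne b(X_k)\}.$$

**Assumption 1.** For each $x$, the support of $p(\cdot|x,a)$ does not depend on $a$, and $p(\cdot|x,b(x))$ is outside the convex hull of $\{p(\cdot|x,a):a\ne b(x)\}$.

With two actions, the second condition is Assumption 1 of [1]. We write $p_*$ for the smallest positive transition probability. We write $\kappa>0$ for the minimum over $x$ of the $\ell^1$ distance between the nominal law and this convex hull.

### C. Signaling Game Setup

The sender is malicious ($\theta_{\rm m}$) with probability $\pi_0\in(0,1)$ and benign ($\theta_{\rm b}$) otherwise. As in [1], the sender knows her type, and each player observes only the states and that player's own past moves. Both may randomize privately.

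The sender maximizes the expectation of
$$(1-\delta)\sum_{k\ge0}\delta^kU^{\rm s}(\theta,X_k,A_k,R_k),\qquad \delta\in(0,1).$$
The receiver maximizes the ex ante expectation of the corresponding sum for $U^{\rm r}$, with any discount factor in $(0,1)$. Utilities evaluated at the successor state reduce to this form by conditional expectation. *Equilibrium* means Bayesian-Nash equilibrium. We abbreviate $u:=U^{\rm s}(\theta_{\rm m},\cdot)$.

**Assumption 2.** The benign sender's utility does not depend on the reaction, and $b(x)$ is the unique optimal action of her discounted control problem at each $x$.

For a rule $f:\mathcal X\to\mathcal R$, let $V^f(x)$ be the malicious sender's value from $x$ when she always plays $b$ and the receiver always plays $f$.

**Assumption 3.** (i) For each $\theta$ and $x$, the map $r\mapsto U^{\rm r}(\theta,x,b(x),r)$ is injective. (ii) For each $f$, $x$, and $a\neq b(x)$,

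$$(1-\delta)u(x,a,f(x))+\delta\sum_{x'}p(x'|x,a)V^f(x')-V^f(x)\ne0. \tag{2}$$

Assumption 3 excludes only finitely many hyperplanes of utilities. This is the meaning of *generic* in this paper.

A *history* $h$ is a possible finite sequence of states. Fix an equilibrium. Let $P_{\rm b},P_{\rm m}$ be the laws of play under the two types, and let $P$ be their mixture. The corresponding expectations are $\mathbb E_{\rm b},\mathbb E_{\rm m},\mathbb E$. Define

$$\pi(h):=P(\theta_{\rm m}|h),\qquad \varepsilon(h):=P_{\rm m}(\text{attack at }h\,|\,h),$$

and let $\pi_k,\varepsilon_k$ be their values at step $k$. The belief $\pi_k$ is a $P$-martingale, so it has a limit $\pi_\infty$ almost surely under both types. The attacker is *undetected* if $\pi_\infty<1$. Following [1], the game is *detection-averse* if this holds $P_{\rm m}$-almost surely in every equilibrium.

## III. Analysis

### A. Attack Probability's Asymptotic Behavior

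We begin with the standard information bound (cf. [5]).

**Lemma 1.** Under Assumptions 1 and 2, every equilibrium satisfies
$$\sum_k\mathbb E[\pi_k(1-\pi_k)\varepsilon_k^2]\le 2\kappa^{-2}\log2 .$$

Thus $\sum_k\varepsilon_k^2<\infty$ almost surely when the attacker is undetected. For pure strategies, $\varepsilon_k\in\{0,1\}$, and we recover asymptotic security. For mixed strategies, this gives only $\sum_{k<n}\varepsilon_k=o(\sqrt n)$.

The next lemma adds the attacker's incentives.

**Lemma 2.** Under Assumptions 1–3, there are a finite nonempty set $\mathcal T\subset(0,1)$ and constants $K,L$, independent of the prior and the equilibrium, with the following property. Every history $h$ with $\varepsilon(h)>0$ has an extension $h'$ by at most $L$ steps, possibly $h$ itself, such that
$$\varepsilon(h')\ge\varepsilon(h),\qquad \operatorname{dist}(\pi(h'),\mathcal T)\le K\varepsilon(h').$$

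Lemma 2 charges each attack to a step at which the belief is close to a threshold, on the scale of the attack probability. Such steps are controlled by the following inequality.

**Lemma 3.** Let $M_k$ be a $[-1,1]$-valued martingale for a filtration $(\mathcal F_k)$, and put $s_k:=\mathbb E[\,|M_{k+1}-M_k|\mid\mathcal F_k]$. For every $K>0$,
$$\sum_{k\ge2}\frac{\mathbb E[s_k\mathbf 1\{|M_k|\le Ks_k\}]}{\log k}\le30(K+2).$$

### B. Logarithmic Upper Bound

**Theorem 1.** Let Assumptions 1–3 hold. There is a constant $C$, independent of the prior and the equilibrium, such that every equilibrium satisfies

$$\mathbb E_{\rm m}\sum_{k\ge0}\frac{(1-\pi_k)\mathbf 1\{A_k\ne b(X_k)\}}{\log(k+2)}\le\frac C{\pi_0}. \tag{3}$$

Consequently, $P_{\rm m}$-almost surely on $\{\pi_\infty<1\}$,
$$\sum_{n\ge2}\frac{N_n}{n\log^2n}<\infty\qquad\text{and}\qquad N_n=o(\log n).$$

Theorem 1 shows that (1) is necessary. It requires neither detection aversion nor any restriction on the players' memory.

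### C. Equilibria with Infinitely Many Attacks

Let $\mathcal X=\{0,1\}$, where $0$ is normal and $1$ is abnormal. Let $\mathcal A=\{a_{\rm b},a_{\rm m}\}$ with $b\equiv a_{\rm b}$, and let Assumption 2 hold. Write
$$p_x:=p(1|x,a_{\rm b}),\qquad q_x:=p(1|x,a_{\rm m}),\qquad \Delta_x:=q_x-p_x,$$
with $0<p_x<q_x<1$.

The reactions $r_0,r_1,r_2$ represent continuation, restriction, and isolation. The receiver's utility depends only on the type and the reaction. The three reactions are optimal exactly on the belief intervals $[0,\tau_1]$, $[\tau_1,\tau_2]$, and $[\tau_2,1]$, respectively, where $0<\tau_1<\tau_2<1$. We use the normalized odds
$$z:=\frac{\pi}{1-\pi}\cdot\frac{1-\tau_1}{\tau_1},$$
in which the thresholds are $1$ and some $Z>1$. We call this an *escalation game* if $\pi_0<\tau_1$ and

$$Z<\frac{1-p_1}{1-q_1}<\frac{q_0p_1}{p_0q_1}. \tag{4}$$

Parametrize the malicious utility by
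$$\alpha_i(x):=u(x,a_{\rm b},r_i),\qquad D_i(x):=\frac{1-\delta}{\delta\Delta_x}\big[u(x,a_{\rm m},r_i)-u(x,a_{\rm b},r_i)\big].$$
If the receiver plays $r_0$ with probability $y$ and $r_1$ otherwise, these parameters become $\alpha^y:=y\alpha_0+(1-y)\alpha_1$ and $D^y:=yD_0+(1-y)D_1$.

Superscripts $-$ and $+$ refer to the next state being $0$ and $1$, respectively. With attack probability $\varepsilon$, Bayes' rule gives

$$z^-=z\Big(1-\frac{\varepsilon\Delta_x}{1-p_x}\Big),\qquad z^+=z\Big(1+\frac{\varepsilon\Delta_x}{p_x}\Big). \tag{5}$$

Let $V^-,V^+$ be the continuation values and $G:=V^--V^+$ their gap. The attacker's current value is

$$V=(1-\delta)\alpha+\delta\big[V^--p_xG+\varepsilon\Delta_x(D-G)\big], \tag{6}$$

where $\alpha,D$ correspond to the current state and reaction. An attack is therefore optimal when $G\le D$, and the nominal action is optimal when $G\ge D$.

Fix numbers $w^\circ,w^*$ and a sequence $d_k\in(0,1)$. Our strategy profile has six phases.

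| Phase | Position | Attack probability | Reaction |
|---|---|---|---|
| Attack | $z<1$, and either $x=1$ or $z<p_0/q_0$ | $1$ | $r_0$ |
| Lower | $x=0$, $p_0/q_0\le z<1$ | $(1/z-1)p_0/\Delta_0$ | $r_0$ |
| Upper | $x=1$, $1<z<Z$ | $(1-1/z)(1-p_1)/\Delta_1$ | $r_1$ |
| Isolation | $z\ge Z$ | $0$ | $r_2$ |
| Hold$(x,w)$ | $z=1$ | $0$ | mixture $y$ |
| Launch at step $k$ | $x=1$, $z=1$ | $d_k$ | mixture $y$ |

By (4), the attack probabilities lie in $[0,1]$. In Lower, $z^+=1$. In Upper,

$$z^-=1,\qquad z^+-1=(z-1)/p_1. \tag{7}$$

In particular, a position with $x=0$ and $1<z<Z$ never occurs.

The parameter $w$ of Hold is the value promised to the attacker. In the first four phases her value is a function $v(x,z)$, and arrivals at $z=1$ are treated as follows:

- From Lower, play enters Hold$(1,\,v(0,z^-)-D_0(0))$.
- From Upper, play enters Hold$(0,\,v(1,z^+)+D_1(1))$.
- From Attack, play enters Hold$(1,w^\circ)$.

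With these conventions, (6) defines a $\delta$-contraction on bounded functions over the first four phases. We define $v$ as its fixed point.

Hold$(x,w)$ persists while the state remains $x$. When the state changes, Hold$(1,w)$ passes to Hold$(0,w^*)$, and Hold$(0,w)$ passes to Launch. In Launch, $y$ solves $D^y(1)=G$, and (6) then defines the value $\Lambda_k$. In Hold, $y$ solves (6) with $V=w$.

By construction, $G=D$ in Lower, Upper, and Launch. The next definition collects the remaining incentive conditions.

**Definition 1 (Admissibility).** An escalation game is *admissible* if there are $w^\circ,w^*$ such that, for every sequence $(d_k)$, the equations for $y$ have solutions in $[0,1]$ with
$$G\le D\ \text{ in Attack},\qquad G\ge D\ \text{ in Hold},\qquad G>D\ \text{ in Isolation}.$$

**Lemma 4.** In an admissible game, the profile above is an equilibrium for every $(d_k)$. Moreover, there is $\bar\pi<1$ such that $\pi_k\le\bar\pi$ at all steps of *every* equilibrium.

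The launch probabilities will be summable, so launches alone produce finitely many attacks. The additional attacks come from the excursions. By (7), an Upper excursion that continues raises its displacement by the factor $1/p_1$, while it continues with nominal probability $p_1$. As in the St. Petersburg game, a launch with probability $d$ then generates on the order of $d\log(1/d)$ attacks on average.

**Lemma 5.** Consider an admissible game, and put $\zeta:=\min\{Z-1,1-p_0/q_0\}$. Let $c_m>0$ satisfy
$$\sum_mc_m\le\zeta/4,\qquad \sum_m(2^mc_m)^{-1}<\infty.$$
Set $d_k:=c_m/t_{m+1}$ for $t_m\le k<t_{m+1}$, with $d_0,d_1$ arbitrary. With positive $P_{\rm m}$-probability, the belief converges to $\tau_1$, lies on each side of $\tau_1$ infinitely often, and
$$\liminf_{m\to\infty}\frac{N_{t_{m+1}}}{2^mc_m}>0.$$

This leads to the converse of Theorem 1.

**Theorem 2.** For every $\delta\in(0,1)$, the admissible games satisfying Assumptions 1–3 contain a nonempty open subset of the escalation games. Every admissible game is detection-averse and has the following properties.

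(a) For every positive nondecreasing $g$ satisfying (1), some equilibrium has $P_{\rm m}(N_n/g(n)\to\infty)>0$.

(b) For every positive $g=o(\log n)$, some equilibrium has $P_{\rm m}(\limsup_nN_n/g(n)=\infty)>0$.

Both consequences in Theorem 1 are therefore optimal. Taking $g\equiv1$ shows that a detection-averse attacker can attack infinitely often in equilibrium. The extension of [1, Theorem 2] to discounted mixed equilibria thus holds for attack probabilities, by Lemma 1, but fails for realized actions.

## IV. Numerical Example and Discussion

### A. Numerical Example

We use the transition probabilities and prior of [1]:
$$(p_0,p_1)=(0.1,0.2),\qquad(q_0,q_1)=(0.2,0.3),\qquad\pi_0=0.1.$$
Let $\delta=1/2$. The benign sender earns $1$ in the normal state and $0$ otherwise. The other utilities are as follows.

| | $r_0$ | $r_1$ | $r_2$ |
|---|---|---|---|
| $U^{\rm r}(\theta_{\rm b},\cdot)$ | $0$ | $-1$ | $-1.53$ |
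| $U^{\rm r}(\theta_{\rm m},\cdot)$ | $0$ | $1$ | $1.47$ |
| $u(x,a_{\rm b},\cdot)$ | $1$ | $0$ | $0$ |
| $u(0,a_{\rm m},\cdot)$ | $1.055$ | $-2$ | $-2$ |
| $u(1,a_{\rm m},\cdot)$ | $1.11$ | $0.01$ | $-2$ |

Then $\tau_1=0.5$ and $\tau_2=0.53$, and (4) reads $53/47<8/7<4/3$. As functions of the state, $D_0=(0.55,1.1)$, $D_1=(-20,0.1)$, and $D_2=(-20,-20)$. Assumption 3(ii) holds because $V^f(0)-V^f(1)\in\{0,\pm10/19\}$ differs from all these numbers.

Take $w^\circ=0.45$ and $w^*=0.87$. Equation (6) gives $v=0$ in Isolation, and otherwise
$$v=\begin{cases}0.04+0.5\,v(1,z^+)&\text{Upper},\\ 0.4725+0.5\,v(0,z^-)&\text{Lower},\\ 0.5275+0.4\,v(0,z^-)+0.1\,v(1,z^+)&\text{Attack, }x=0,\\ 0.555+0.35\,v(0,z^-)+0.15\,v(1,z^+)&\text{Attack, }x=1,\end{cases}$$
where $v(1,1)$ stands for $w^\circ$. The contraction preserves the following bounds, so its fixed point satisfies them:
$$v\in[0,0.08]\ \ (z>1),\qquad v(0,z)\in[0.94,1.07],\quad v(1,z)\in[0.88,1.1]\ \ (z<1).$$

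Admissibility now follows by direct calculation.

- In Attack, $G\le0.19<D_0(0)$ at $x=0$, and $G\le1.07<D_0(1)$ at $x=1$.
- In Isolation, $G=0>-20$.
- In Launch, $y=G-0.1\in[0.76,0.97]$, and $\Lambda_k\in[0.75,0.93]$.
- In Hold$(1,w)$, we have $w\in[0.39,0.52]$ and $y=1.8w-0.696\in[0,0.24]$. Hence $G\ge0.35>0.34\ge D^y(1)$.
- In Hold$(0,w)$, we have $w\in[0.1,0.87]$ and $y=1.1w-0.1\Lambda_{k+1}\in[0,0.89]$. Hence $G>-1>D^y(0)$.

Both theorems therefore apply to this game.

### B. Discussion: Scope of the Law

Assumption 3 cannot be dropped. With the two reactions and the utilities of [1, Table II], the attacker earns zero under the aggressive reaction whatever she does, which violates (2). Take the same transition probabilities and $\pi_0=0.9$, and let $z$ denote the ordinary odds. Fix $\nu\in(1/2,1)$ and a small $c>0$. Let her attack with probability $c(k+1)^{-\nu}$ while $z_k\ge2$, and never afterwards.

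One step multiplies $z$ by at least $7/8$. The aggressive reaction is thus always optimal, and the profile is an equilibrium. By (5),
$$\mathbb E_{\rm b}z_n^2\le81\exp\Big(c^2\sum_k(k+1)^{-2\nu}\Big).$$
For small $c$, Doob's inequality shows that $z$ stays in $[8,10]$ with positive $P_{\rm b}$-probability. The same holds under $P_{\rm m}$, whose density on state paths is $z_\infty/9$. On this event, $N_n$ has order $n^{1-\nu}$ by the conditional Borel–Cantelli lemma stated in the Appendix.

Theorem 2 concerns some equilibria of a game and does not assert that attacks persist in all of them. Its open set is relative to receiver utilities that depend only on the type and the reaction. Neither theorem covers long-run average utilities or reactions that affect the dynamics.

## V. Conclusion

Under Assumptions 1–3, the series test (1) characterizes the growth rates of undetected attacks that discounted equilibria can sustain. Randomization can make the number of attacks infinite, but incentives keep it at $o(\log n)$. The corresponding law for reaction-dependent dynamics, where the receiver need not be myopic, remains to be determined.

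## Appendix: Proofs

We first record two consequences of equilibrium. Reactions affect neither the states nor the sender's information. Hence, given a history $h$, the current reaction is independent of the type and the actions, and its law does not depend on the sender's strategy. By Assumption 1, every history has positive probability under both types. It follows that:

- The receiver maximizes its current expected utility at every history.
- The malicious sender faces a discounted control problem whose state is $h$. Its optimal value $V(h)$ satisfies $|V(h)|\le\|u\|$. Every action she uses with positive probability at $h$ attains the maximum in Bellman's equation.

These statements allow strategies to depend on a player's own past moves. By Assumption 2, the benign sender plays $b$.

Let $p_h^{\rm b},p_h^{\rm m}$ be the laws of the next state under the two types, and let $\bar p_h:=\pi p_h^{\rm m}+(1-\pi)p_h^{\rm b}$, where $\pi=\pi(h)$. Then

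$$\|p_h^{\rm m}-p_h^{\rm b}\|_1\ge\kappa\varepsilon(h),\qquad \pi(hx')-\pi=\pi(1-\pi)\frac{p_h^{\rm m}(x')-p_h^{\rm b}(x')}{\bar p_h(x')}. \tag{8}$$

We also use Lévy's conditional Borel–Cantelli lemma [13, Sec. 12.15]. For a filtration $(\mathcal G_k)$ and events $E_k\in\mathcal G_{k+1}$, the ratio of $\sum_{k<n}\mathbf 1_{E_k}$ to $\sum_{k<n}\Pr(E_k|\mathcal G_k)$ tends to one almost surely on the event that the latter sum diverges.

### Proof of Lemma 1

Given $h$, the mutual information between the type and the next state is
$$\pi D_{\rm KL}(p_h^{\rm m}\|\bar p_h)+(1-\pi)D_{\rm KL}(p_h^{\rm b}\|\bar p_h).$$
By Pinsker's inequality, this is at least $\frac12\pi(1-\pi)\|p_h^{\rm m}-p_h^{\rm b}\|_1^2$. By the chain rule, its expectations sum over time to at most $\log2$. Now apply (8). ∎

### Proof of Lemma 2

Define the affine functions
$$\ell_{x,r}(\pi):=(1-\pi)U^{\rm r}(\theta_{\rm b},x,b(x),r)+\pi U^{\rm r}(\theta_{\rm m},x,b(x),r).$$
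For $r\ne r'$, Assumption 3(i) says that $\ell_{x,r}-\ell_{x,r'}$ is nonzero at $0$ and $1$. Let $\mathcal T$ consist of $1/2$ and all zeros of these differences in $(0,1)$. There is then $c>0$ such that
$$|\ell_{x,r}(\pi)-\ell_{x,r'}(\pi)|\ge c\operatorname{dist}(\pi,\mathcal T)\qquad(r\ne r',\ \pi\in[0,1]).$$

Choose $L\ge1$ so that $4\|u\|\delta^{L+1}$ is smaller than the absolute value of every expression in (2). Put
$$B:=2\|U^{\rm r}\|(1+2L/p_*),\qquad K:=\max\{1,2B/c\}.$$

Suppose that $\varepsilon(h)>0$. Consider the tree of extensions of $h$ by at most $L$ steps. Let $h'$ maximize $\varepsilon$ on this tree, and put $\bar\varepsilon:=\varepsilon(h')$. Assume, for contradiction, that $\operatorname{dist}(\pi(h'),\mathcal T)>K\bar\varepsilon$. In particular, $\bar\varepsilon<1$.

By (8), one step in the tree changes the belief by at most $\bar\varepsilon/p_*$. All beliefs in the tree are thus within $2L\bar\varepsilon/p_*$ of $\pi(h')$. At any node with state $x$, the receiver's expected utility from $r$ is therefore within $B\bar\varepsilon$ of $\ell_{x,r}(\pi(h'))$. For fixed $x$, these latter numbers differ pairwise by more than $2B\bar\varepsilon$. Hence the receiver uses the single rule
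$$f(x):=\arg\max_r\ell_{x,r}(\pi(h'))$$
throughout the tree.

Since $\bar\varepsilon<1$, the nominal action is optimal for the malicious sender at every node. Thus $V$ satisfies on the tree the same linear recursion as $V^f$. If $x$ is the last state of $h$, iteration gives
$$|V(h)-V^f(x)|\le2\|u\|\delta^{L+1},\qquad |V(hx')-V^f(x')|\le2\|u\|\delta^L.$$
Some attack $a$ is also optimal at $h$, so
$$V(h)=(1-\delta)u(x,a,f(x))+\delta\sum_{x'}p(x'|x,a)V(hx').$$
The expression in (2) therefore has absolute value at most $4\|u\|\delta^{L+1}$, contrary to the choice of $L$. ∎

### Proof of Lemma 3

Fix $m$, put $a:=1/t_{m+1}$, and define
$$\Phi(x):=(|x|+a)\log(1+|x|/a)-|x|.$$
This function is twice continuously differentiable, with $\Phi''(x)=1/(|x|+a)$. For $|x|\le1$,

$$\big|\Phi(x)-|x|\log(1/a)\big|=\big|(|x|+a)\log(|x|+a)+a\log(1/a)-|x|\big|\le2. \tag{9}$$

Suppose that $s\ge a$ and $|x|\le Ks$. Then $\Phi''\ge1/((K+2)s)$ on $[x-s,x+s]$. For every real $t$, Taylor's formula gives
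$$\Phi(x+t)-\Phi(x)-\Phi'(x)t\ge\frac{\psi(|t|)}{(K+2)s},\qquad\psi(t):=\int_0^s\max\{t-\xi,0\}\,d\xi.$$
The function $\psi$ is convex, and $\psi(s)=s^2/2$. Conditional Jensen's inequality yields
$$\mathbb E[\Phi(M_{k+1})-\Phi(M_k)\mid\mathcal F_k]\ge\frac{s_k}{2(K+2)}\mathbf 1\{|M_k|\le Ks_k,\ s_k\ge a\}.$$
Outside the indicated event, this inequality follows from convexity of $\Phi$.

Sum over $t_m\le k<t_{m+1}$. The steps with $s_k<a$ contribute at most $1$ to $\sum s_k$. With $\lambda_m:=\mathbb E|M_{t_{m+1}}|-\mathbb E|M_{t_m}|\ge0$, (9) gives
$$\sum_{k=t_m}^{t_{m+1}-1}\mathbb E[s_k\mathbf 1\{|M_k|\le Ks_k\}]\le1+2(K+2)(\lambda_m\log t_{m+1}+4).$$
Divide by $\log t_m=2^m\log2$ and sum over $m$. Since $\log t_{m+1}=2\log t_m$ and $\sum_m\lambda_m\le1$, the total is at most
$$\frac{2(8K+17)}{\log2}+4(K+2)\le30(K+2).\qquad∎$$

### Proof of Theorem 1

Put
$$e_k:=\pi_k(1-\pi_k)\varepsilon_k,\qquad B_k:=\{\operatorname{dist}(\pi_k,\mathcal T)\le K\varepsilon_k\}.$$
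One step multiplies $\pi(1-\pi)$ by $p_h^{\rm m}(x')p_h^{\rm b}(x')/\bar p_h(x')^2\ge p_*^2$. The extension in Lemma 2 has conditional probability at least $p_*^L$. Hence
$$\mathbb Ee_k\le p_*^{-3L}\sum_{j=k}^{k+L}\mathbb E[e_j\mathbf 1_{B_j}].$$
The ratio $\log(k+L+2)/\log(k+2)$ is bounded. To bound $\sum_k\mathbb Ee_k/\log(k+2)$, it therefore suffices to bound $\sum_j\mathbb E[e_j\mathbf 1_{B_j}]/\log(j+2)$.

Let $\beta:=\frac12\operatorname{dist}(\mathcal T,\{0,1\})$. On $\{K\varepsilon_j>\beta\}$,
$$e_j\le(K/\beta)\pi_j(1-\pi_j)\varepsilon_j^2,$$
so Lemma 1 bounds this part of the sum.

On $B_j\cap\{K\varepsilon_j\le\beta\}$, we have $\pi_j\in[\beta,1-\beta]$. Let $s_j$ be the conditional mean of $|\pi_{j+1}-\pi_j|$ under $P$, given the state history. By (8),
$$s_j\ge\kappa e_j\ge\kappa\beta\varepsilon_j/2.$$
Thus $e_j\le s_j/\kappa$, and $|\pi_j-\tau|\le(2K/(\kappa\beta))s_j$ for some $\tau\in\mathcal T$. Apply Lemma 3 to each martingale $\pi_j-\tau$, and bound the terms $j=0,1$ trivially. We obtain $\sum_k\mathbb Ee_k/\log(k+2)\le C$. This is (3), because
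$$\mathbb Ee_k=\pi_0\,\mathbb E_{\rm m}[(1-\pi_k)\mathbf 1\{A_k\ne b(X_k)\}].$$

It follows that, almost surely on $\{\pi_\infty<1\}$,
$$\sum_k\frac{\mathbf 1\{A_k\ne b(X_k)\}}{\log(k+2)}<\infty.$$
Kronecker's lemma gives $N_n=o(\log n)$. The series claim follows by exchanging summations, since $\sum_{n>\max\{k,1\}}1/(n\log^2n)=O(1/\log(k+2))$. ∎

### Proof of Lemma 4

The receiver's reaction is optimal for its belief in every phase, and the benign sender acts optimally by Assumption 2. The values assigned to the attacker are bounded and satisfy (6). By admissibility, the prescribed $\varepsilon$ maximizes (6) in every phase. These values thus solve Bellman's equation, and her strategy is a best response.

Now take an arbitrary equilibrium. The strict inequality in Isolation says that $a_{\rm b}$ is the unique optimal action, in both states, against the constant reaction $r_2$. One step multiplies $z$ by a factor in $[p_*,1/p_*]$.

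If $z(h)>Zp_*^{-j}$, the receiver plays $r_2$ at $h$ and during the next $j$ steps. The attacker's continuation values are then within $2\|u\|\delta^j$ of her optimal values against constant $r_2$. For a sufficiently large fixed $j$, this forces $\varepsilon(h)=0$, and the belief stops moving. Since $z_0<1$, we conclude that $z_k\le Zp_*^{-j-1}$ for all $k$. ∎

### Proof of Lemma 5

*Step 1: Reaching Launch.* From Lower, the successive states $1,0,1$ lead to Launch. From Attack, a finite and possibly empty run of the state $1$ leads to a position with $x=1$ and $z\in[p_1/q_1,1)$. By (4), a transition to $0$ then leads to Lower. Fix a history $h^*$ that ends in Launch, and let $Q:=P_{\rm b}(\cdot|h^*)$. Launch cannot occur before step $2$.

*Step 2: Staying near the threshold.* Let $T$ be the first time after $h^*$ at which $|z_k-1|\ge\zeta$. Before $T$, only Lower, Upper, Hold, and Launch occur.

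Under $Q$, $z_k$ is a martingale. In Lower, Upper, and Hold, its two possible next values lie weakly on the same side of $1$, so $|z_k-1|$ has zero conditional drift. In Launch, the drift is $2\Delta_1d_k$. Hence
$$\mathbb E_Q|z_{\min\{n,T\}}-1|\le2\sum_{k\ge2}d_k\le\zeta/2.$$
It follows that $Q(T=\infty)\ge1/2$.

*Step 3: Summing the attack probabilities.* Ignore the promises $w$. Before $T$, the phases then follow this automaton, driven by the states:

| Current phase | Next state $0$ | Next state $1$ |
|---|---|---|
| Launch | Lower | Upper |
| Lower | Lower | Hold$(1)$ |
| Upper | Hold$(0)$ | Upper |
| Hold$(1)$ | Hold$(0)$ | Hold$(1)$ |
| Hold$(0)$ | Hold$(0)$ | Launch |

Run the automaton forever on every state path, including paths with $T<\infty$. Under $Q$, it is a finite irreducible Markov chain. Let $\sigma_i$ be its $i$th Launch time, and let $J_i$ be the number of consecutive Upper steps that follow. By the strong Markov property, the $J_i$ are independent, with $Q(J_i\ge j)=p_1^j$. By the strong law of large numbers, $\sigma_i/i\to\mu$ almost surely for a constant $\mu\in(0,\infty)$.

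On $\{T=\infty\}$, consider the $j$th Upper step after a launch with probability $d$. Equations (5) and (7) give $z-1=d\Delta_1p_1^{-j}$. Therefore

$$\varepsilon\ge(1-p_1)\,d\,p_1^{-j}/Z. \tag{10}$$

Fix $m$, and put $d:=c_m/t_{m+1}$ and $l:=\lfloor\log(1/d)/\log(1/p_1)\rfloor$. Let $I_m$ be the set of integers in $[t_{m+1}/(4\mu),\,t_{m+1}/(2\mu)]$. Define
$$S_m:=\sum_{i\in I_m}\Big[(1-p_1)\,d\sum_{j=1}^{\min\{J_i,l\}}p_1^{-j}\Big].$$
The bracketed terms are independent, lie in $[0,1]$, and have mean $(1-p_1)dl$. Hence $\operatorname{Var}_QS_m\le\mathbb E_QS_m$. Since $\log(1/d)\ge2^{m+1}\log2$, there is $c'>0$ such that $\mathbb E_QS_m\ge c'2^mc_m$ for all large $m$.

For such $m$, Chebyshev's inequality gives
$$Q\big(S_m<\tfrac12\mathbb E_QS_m\big)\le\frac4{c'2^mc_m},$$
which is summable. Thus $S_m\ge c'2^mc_m/2$ for all large $m$, almost surely.

Since $\sigma_i/i\to\mu$, the excursions indexed by $I_m$ lie within $[t_m,t_{m+1})$ for all large $m$. By (10), $Q$-almost surely on $\{T=\infty\}$,

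$$\sum_{k<t_{m+1}}\varepsilon_k\ge\frac{c'}{2Z}\,2^mc_m\qquad\text{for all large }m. \tag{11}$$

On the same event, Lower and Upper both recur almost surely. The convergent belief therefore has limit $\tau_1$.

*Step 4: Passing to the malicious type.* The likelihood ratio $z_k/z_0$ of the state history is bounded by Lemma 4. On state paths, $P_{\rm m}$ thus has density $z_\infty/z_0$ with respect to $P_{\rm b}$. This density is positive on the event that $h^*$ occurs and $T=\infty$. That event consequently has positive $P_{\rm m}$-probability, and the conclusions of Step 3 hold almost surely on it.

The right side of (11) diverges. Lévy's lemma gives $N_n/\sum_{k<n}\varepsilon_k\to1$, which completes the proof. ∎

### Proof of Theorem 2

*An open set of admissible games.* Put $\gamma:=(1-\delta)/5$. For small $\eta>0$, consider the escalation games with $q_0<\eta$ and $1-p_1<\eta$ whose parameters differ by less than $\eta$ from
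$$\alpha_0=(1,1),\qquad\alpha_1=\alpha_2=(0,0),$$
$$D_0=(1-\gamma,\tfrac54),\qquad D_1=(-20,\tfrac14),\qquad D_2=(-20,-20).$$
This set is open. It is nonempty, because (4) holds for $Z=3/2$ and
$$(p_0,q_0,p_1,q_1)=(s,3s,1-2s,1-s)$$
with small $s>0$. Removing the closed, nowhere dense set on which Assumption 3 fails leaves a nonempty open set. Assumptions 1 and 2 hold in every escalation game.

Take $w^\circ=\gamma$ and $w^*=3/4$. Below, the constants in $O(\eta)$ depend only on $\delta$.

The contraction defining $v$ has bounded coefficients, so $v$ is bounded uniformly over these games. A change of state has probability less than $\eta$ under either action, and $\Delta_x<\eta$. In each of the first four phases, (6) therefore reads
$$v(x,z)=(1-\delta)\alpha+\delta V_{\rm stay}+O(\eta),$$
where $V_{\rm stay}$ is the continuation value if the state remains $x$.

The set of positions with $z>1$ is closed under this move, as is the set with $x=0$ and $z<1$. Hence
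$$v(x,z)=O(\eta)\quad(z>1),\qquad v(0,z)=1+O(\eta)\quad(z<1).$$
The infimum $\underline v$ of $v(1,z)$ over $z<1$ satisfies $\underline v\ge1-\delta+\delta\min\{\underline v,0\}-O(\eta)$. For small $\eta$, this gives $\underline v\ge1-\delta-O(\eta)$.

We now check the phases, for sufficiently small $\eta$.

- In Attack with $x=0$, both successors have $z<1$, so $G\le\delta+O(\eta)<D_0(0)$. With $x=1$, we have $G\le1+O(\eta)<D_0(1)$.
- In Isolation, $G=O(\eta)>D_2(x)$.
- In Launch, $G=1+O(\eta)$. Thus $y=\frac34+O(\eta)$ and $\Lambda_k=\frac34(1-\delta)+O(\eta)$.
- In either Hold phase, (6) reads $w=(1-\delta)\alpha^y(x)+\delta w+O(\eta)$. Thus $y=w+O(\eta)$.
- In Hold$(1,w)$, we have $w=\gamma+O(\eta)$. Since $\gamma<1/5$, the gap $G=\frac34-\gamma+O(\eta)$ exceeds $D^y(1)=\frac14+\gamma+O(\eta)$.
- In Hold$(0,w)$, we have $w=\frac14+O(\eta)$ or $w=\frac34$. Then $G\ge-\frac12-O(\eta)$, whereas $D^y(0)\le-4+O(\eta)$.

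All values of $y$ lie in $(0,1)$, and the estimates are uniform in $(d_k)$. The games are therefore admissible. Detection aversion of every admissible game follows from Lemma 4.

*Part (a).* Comparison with an integral gives
$$\sum_{t_m\le n<t_{m+1}}\frac1{n\log^2n}\ge\frac{2^{-m-1}}{\log2}.$$
Since $g$ is nondecreasing, (1) implies that
$$a_m:=2^{-m}\big(g(t_{m+2})+m^2+1\big)$$
is summable. Choose $\omega_m\ge1$ with $\omega_m\to\infty$ and $\sum_m\omega_ma_m<\infty$. Apply Lemma 5 with $c_m$ a sufficiently small constant multiple of $\omega_ma_m$. For $t_{m+1}\le n<t_{m+2}$,
$$\frac{N_n}{g(n)}\ge\frac{N_{t_{m+1}}}{g(t_{m+2})}.$$
On the event of Lemma 5, the right side is eventually at least a positive multiple of $\omega_m$.

*Part (b).* The numbers $\rho_m:=2^{-m}g(t_{m+1})$ tend to zero. Choose an infinite index set $\mathcal M$ with $\sum_{m\in\mathcal M}\sqrt{\rho_m}<\infty$. Apply Lemma 5 with $c_m$ a sufficiently small constant multiple of
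$$2^{-m/2}+\sqrt{\rho_m}\,\mathbf 1\{m\in\mathcal M\}.$$
On the event of that lemma, $N_{t_{m+1}}/g(t_{m+1})$ is at least a positive multiple of $\rho_m^{-1/2}$ for all large $m\in\mathcal M$. This quantity diverges. ∎
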